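\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Logistic regression in a database\\ without exponentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalised linear model can be fitted efficiently to $N$ rows of a database from a subsample and one aggregation query, provided the database can exponentiate. In this note, I find the cost of dropping that proviso for logistic regression with one bounded covariate of unknown density and a subsample of size $n\sim N^\alpha$, $1/2<\alpha<1$. Suppose the query sums functions that are rational of degree $d$, with a common denominator, on each of $K$ intervals. There is a threshold at $\{(d+1)K\}^{2d+1}=\sqrt{N/n}$. Any power of $N$ above it, a one-step estimator is fully efficient. Any power of $N$ below it, no estimator is uniformly $\sqrt N$-consistent, even if the sums are exact and arbitrarily many. As a consequence, the shortest efficient query made of sums of plain arithmetic expressions mentions the covariate $(1+o(1))\log(N/n)/(8\log\log N)$ times.
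\end{abstract}

\section{Introduction}

\citet{lumley} fits a generalised linear model to a large table by estimating $\beta$ on a subsample of $N^{1/2+\delta}$ rows and then asking the database for the full-data score. The second query needs the exponential function, which some databases supply only as an add-on. It is natural to ask whether this requirement is real. The subsample is large, and it can be used both to tune the query and to correct the answer, so one might hope that a few well-chosen arithmetic summaries would do as well.

For logistic regression they do not. I consider all procedures of the form
\begin{enumerate}
\item Draw a random subsample of $n\sim N^\alpha$ rows, where $1/2<\alpha<1$.
\item Use it to choose some piecewise rational functions of a row, and obtain their exact sums over the table.
\item Compute any estimator from the subsample and the sums.
\end{enumerate}
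With one bounded covariate of unknown density, I determine how complicated the functions have to be. The main result is the lower bound. The estimator that matches it is a small modification of Lumley's.

The closest earlier method is that of \citet{huggins}, who replace the log likelihood by a polynomial and bound the resulting error from above. \citet{su-moment} improve a subsample estimator using full-data moments, and \citet{su-onestep} give the limiting distribution of the one-step estimator when the exact score is available. The lower bounds for logistic regression of \citet{munteanu} and \citet{dexter} concern the storage needed to approximate the loss on worst-case data, and \citet{alvarez} rules out exact fitting from a fixed continuous state. I know of no earlier lower bound on the arithmetic per row that is needed for statistical efficiency in this model.

Section~\ref{theory} describes the results, Section~\ref{implementation} translates them into statements about SQL, and Section~\ref{examples} gives two examples. Section~\ref{discussion} discusses their limits. Formal statements and proofs are in the Appendix.

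\section{Theory and methods}
\label{theory}

Write $\mu(t)=e^t/(1+e^t)$. The rows $(X_i,Y_i)$ are independent, $X$ has density $g$ on $[0,1]$, and
\begin{equation}
\label{model}
\Pr(Y=1\mid X=x)=\mu(\beta x),\qquad \tfrac12\le\beta\le2,\qquad \tfrac12\le g\le 2,
\end{equation}
with both $\beta$ and $g$ unknown. A query returns $\sum_i h_j(X_i,Y_i)$ for finitely many functions $h_j$, its \emph{columns}.

Say that the query has \emph{type $(d,K)$} if $[0,1]$ can be cut into at most $K$ intervals on each of which
$$h_j(x,y)=A_{jy}(x)/Q(x),\qquad y=0,1,$$
apart from finitely many points, for polynomials $A_{jy}$ and $Q$ of degree at most $d$. The denominator is common to all columns but may change between intervals. This covers arithmetic, {\tt CASE} and {\tt WHERE} clauses, grouping by bins of $x$, and interpolation in a lookup table. The number of columns and the size of their coefficients are unrestricted. Define the \emph{resolution} to be
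$$R=\{(d+1)K\}^{2d+1}.$$

Fix any $\gamma>0$. If $R\le N^{-\gamma}\sqrt{N/n}$, every estimator has worst-case error at least $N^{-1/2+c/(d+1)}$ with probability at least $1/2-o(1)$, for some $c>0$ (Theorem~\ref{lower}). The factor $N^{c/(d+1)}$ tends to infinity, and for bounded $d$ it is a power of $N$. If instead $R\ge N^{\gamma}\sqrt{N/n}$, one column is enough for asymptotic equivalence to the maximum likelihood estimator (Corollary~\ref{match}).

The efficient estimator is simple. The query evaluates the score with $\mu$ replaced by a Pad\'e approximant, whose error is about $1/R$. The resulting bias is estimated from the subsample and removed, as in the difference estimator of survey sampling \citep{sarndal}. What remains is of order about $1/(R\sqrt n)$, and this has to be small compared with $1/\sqrt N$.

The converse does not follow from approximation theory alone, because an estimator need not approximate the score. If $g$ were known, the single sum $\sum X_iY_i$ would give a $\sqrt N$-consistent estimator. The proof has to deal with three matters.

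First, for every query there is a change in $g$, roughly $R$ times larger than a given change in $\beta$, that cancels its effect on the expected columns over most of $[0,1]$. The construction uses the duality between moment matching and approximation, familiar from \citet{lepski}.

Second, equal expectations are not enough. An exact real number can encode a great deal, a column can have poles, and the change in $g$ could be obvious to anyone who saw the whole table. I give the analyst the few rows that lie in very short intervals or near poles, and show that the laws of the remaining sums are close in total variation. This step combines Lindeberg's replacement method with splitting and integration by parts, in the manner of \citet{bally}, while tracking the dependence on $d$.

Third, the change in $g$ depends on the query, which depends on the subsample, which depends on $g$. A Dirichlet prior on $g$ breaks the circle, since its posterior is nearly invariant under every shift that is uniformly $o(n^{-1/2})$.

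\section{Implementation}
\label{implementation}

The length of an efficient query for model~\eqref{model} depends on whether intermediate results can be reused. Corollary~\ref{length} treats both cases.

A \emph{flat} query is a list of sums of expressions built from $x$, $y$, real constants and the four arithmetic operations. The number of times it has to mention $x$ is asymptotically
$$L^*=\frac{\log(N/n)}{8\log\log N}.$$
For any fixed $\delta>0$, $(1+\delta)L^*$ mentions suffice for full efficiency, and $(1-\delta)L^*$ do not suffice for uniform $\sqrt N$-consistency. With Lumley's choice $n=N^{5/9}$, $L^*=\log N/(18\log\log N)$.

A \emph{nested} query performs a sequence of operations on each row and sums some of the results. An operation is either arithmetic or {\tt CASE WHEN a<b THEN c ELSE e END}, and its arguments are $x$, $y$, constants or earlier results. Here order $\log\log N$ operations are necessary. Order $(\log\log N)^2$ are sufficient, using the algorithm of \citet{ahrendt} for the exponential. In particular, no such query of bounded length is efficient, however its constants are chosen from the subsample.

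\section{Examples}
\label{examples}

\subsection{How many bins?}

Suppose the query groups the rows by $y$ and by $K$ bins of $x$, and returns the count and the sums of $x,\dots,x^d$ in each group. For fixed $d$, these summaries attain the threshold, which is $K=(N/n)^{1/(4d+2)}$. With $n=N^{5/9}$, a table of counts needs $N^{2/9+o(1)}$ bins. Adding {\tt SUM(x)} reduces this to $N^{2/27+o(1)}$, and adding {\tt SUM(x*x)} reduces it to $N^{2/45+o(1)}$. Placing the bins adaptively cannot improve these exponents.

\subsection{A billion rows}

The necessary growth is slow. The Pad\'e approximant of degree 4 is
$$\mu(t)\approx\frac12+\frac{420t+10t^3}{1680+180t^2+t^4},$$
and by identity~\eqref{pade} its error is below $10^{-3}$ for $|t|\le4$. The error has to be small compared with $\sqrt{n/N}$, which is $10^{-2}$ when $N=10^9$ and $n=10^5$. This is only a comparison of scales; I have not run timings.

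\section{Discussion}
\label{discussion}

The lower bound is a minimax statement about model~\eqref{model}, so it constrains any method of this form that is meant to work for logistic regression in general. The unfavourable densities are histograms converging uniformly to 1. The bound does not cover queries that draw a fresh random number for each row, or aggregates other than sums. Rounding is covered only if the resulting intervals are counted in $K$. For nested queries I have not closed the gap between $\log\log N$ and its square.

\citet{lumley} names the digamma function as an obstacle to fitting Student's $t$ and negative binomial models. That obstacle is easier to remove than the need for exponentiation. In the $t$ model the digamma terms do not involve the data. In the negative binomial model they involve a row only through $y$, so it is enough to add {\tt GROUP BY y} and a count to the query and evaluate them outside the database. The logistic mean is harder because it is a transcendental function of a continuous variable whose distribution is unknown.

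\appendix
\section{Theorems and proofs}

Throughout, $n\sim N^\alpha$ is even and $\alpha\in(1/2,1)$ is fixed. The integers $d\ge0$ and $K\ge1$ may depend on $N$. By exchangeability the subsample can be taken to be the first $n$ rows. Their contribution to a sum is known, so the query can be taken to run over rows $i>n$. The choice of query and the estimator may both be randomised. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{The lower bound}

\begin{theorem}
\label{lower}
Let $\gamma>0$ and suppose $R\le N^{-\gamma}\sqrt{N/n}$ for all large $N$. There is $c>0$, depending only on $\gamma$, such that every estimator $\hat\beta$ based on the subsample and one query of type $(d,K)$ chosen from it satisfies
$$\liminf_{N\to\infty}\ \sup_{g,\beta}\ \Pr\left(|\hat\beta-\beta|\ge N^{-1/2+c/(d+1)}\right)\ge\frac12,$$
the supremum being over model~\eqref{model}. Moreover $N^{c/(d+1)}\to\infty$.
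\end{theorem}

Put $m=d+1$ and $\eps=N^{-\kappa/m}$, where $\kappa$ is a sufficiently small multiple of $\gamma$. The hypothesis forces $\gamma<1/4$ and $m^m\le N$, so $m=o(\log N)$ and $\eps\to0$. I write $\Lambda$ for a quantity of the form $\eps^{-Cm}=N^{C\kappa}$, again changing from line to line. For large $N$ it absorbs factors such as $C^m$ and fixed powers of $m$.

I use three standard inequalities. Here $E$ is a subset of positive measure of an interval $I$.
\begin{itemize}
\item Remez's inequality \citep[see][]{borwein}: a real polynomial $A$ of degree at most $k$ has $\sup_I|A|\le(4|I|/|E|)^k\sup_E|A|$.
\item A polynomial of degree at most $k$ that is bounded by 1 on $[0,1]$ has coefficients at most $C^k$. It and its derivative are therefore at most $C^k$ on the complex disc $|z|\le3$.
\item The Tur\'an--Nazarov inequality \citep{nazarov}: if $F(x)=\sum_{j=1}^kc_je^{\lambda_jx}$ with real $\lambda_j$, then
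$$\sup_I|F|\le e^{|I|\max|\lambda_j|}\,(C|I|/|E|)^{k-1}\sup_E|F|.$$
\end{itemize}
The last also holds for $F=A+Be^x$, with $A$ and $B$ of degree at most $d$, taking $k=2m$ and $\max|\lambda_j|=1$. To see this, replace $x$ in $A$ and $B$ by $(e^{tx}-1)/t$ and let $t\to0$.

The first lemma limits the cancellation between $A$ and $Be^x$.

\begin{lemma}
\label{cancel}
Let $A,B$ be real polynomials of degree at most $d$, let $F=A+Be^x$, and let $E\subset[0,1]$ have positive measure. Then
$$\sup_{[0,1]}(|A|+|B|)\le\left(\frac{Cm}{|E|}\right)^{2d+1}\frac1{|E|}\int_E|F|.$$
\end{lemma}

\paragraph{Proof:} Let $\mathsf Sf(x)=f(x+1)$ and $\mathsf W=(\mathsf S-1)/(e-1)$. Then $\mathsf W^m$ annihilates $A$ and $(1-\mathsf W)^m$ annihilates $Be^x$. Expanding $1=\{\mathsf W+(1-\mathsf W)\}^{2d+1}$ gives
$$Be^x=\sum_{j=m}^{2d+1}\binom{2d+1}{j}\mathsf W^j(1-\mathsf W)^{2d+1-j}F.$$
The operator on the right is a polynomial in $\mathsf S$ of degree at most $2d+1$, whose coefficients have absolute sum at most $\{(e+3)/(e-1)\}^{2d+1}$. Hence $\sup_{[0,1]}(|A|+|B|)\le C^m\sup_{[0,2m]}|F|$. On at least half of $E$ we have $|F|\le2|E|^{-1}\int_E|F|$. Apply the Tur\'an--Nazarov inequality to that set, with $I=[0,2m]$. \qed

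\medskip
The second lemma shows that exact sums of rational functions do not distinguish two nearby laws with matching expectations.

\begin{lemma}
\label{sums}
Let $Q$ have degree at most $d$ and $\sup_{[0,1]}|Q|=1$, and put $V=\{A/Q:\deg A\le d\}$. Let $E\subset[0,1]$ be a finite union of closed intervals, each of length at least $1/\Lambda$, with $|E|\ge1/2$ and $|Q|\ge1/\Lambda$ on $E$. Let $\nu,\nu^*$ be probability densities on $E$, both at least $1/\Lambda$, that give the same expectation to each $f\in V$. For $\sqrt N\le k\le N$ and $N$ large, the laws of $\bigl(\sum_{i=1}^kf(X_i)\bigr)_{f\in V}$ under independent sampling from $\nu$ and from $\nu^*$ differ in total variation by at most
$$\Lambda\|\nu-\nu^*\|_1+1/N.$$
\end{lemma}

\paragraph{Proof:} If $d=0$ the sums are constant, so assume $d\ge1$.

\emph{Derivatives control $V$.} I claim that for each $f=A/Q$ in $V$ there is a constant $c_f$ with
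\begin{equation}
\label{control}
\sup_E\,(|f-c_f|+|f''|)\le\Lambda\sup_E|f'|.
\end{equation}
Scale $f$ so that $\sup_E|f'|=1$. The polynomial $Q^2f'=A'Q-AQ'$ is at most 1 on $E$. By the first two inequalities above, it and its derivative are at most $C^m$ on $|z|\le3$, as are $Q$ and $Q'$. This bounds $f''$ on $E$.

There may be poles between the components of $E$, so $f$ itself needs another argument. Write $Q(z)=a\prod(z-z_j)$ and $q(t)=|a|\prod(t-|z_j|)$. Then $|Q(z)|\ge|q(|z|)|$, and $|q(-1)|\ge\sup_{[0,1]}|Q|=1$. By Remez's inequality on $[-1,3]$, there is $t\in[2,3]$ with $|q(t)|\ge16^{-d}$. On the circle $|z|=t$ we therefore have $|f'|\le C^m$, and so $|A-f(t)Q|\le C^m$. By the maximum principle the last bound also holds on $[0,1]$. Dividing by $Q$ proves~\eqref{control} with $c_f=f(t)$.

\emph{A good basis.} Since $V$ contains the constants, the derivatives of its elements form a space of dimension $d$. Choose $x_1,\dots,x_d\in E$ to maximise the absolute determinant of a basis of that space evaluated at these points. Cramer's rule gives $T_1,\dots,T_d\in V$ with $T_i'(x_j)=\delta_{ij}$ and $|T_i'|\le1$ on $E$. By~\eqref{control}, after subtracting constants, the vector $T=(T_1,\dots,T_d)$ has $|T|+|T''|\le\Lambda$ on $E$. The statistic in the lemma is equivalent to $\sum_iT(X_i)$.

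\emph{Smoothing.} Choose intervals $J_j\subset E$ containing $x_j$, of length $1/\Lambda$, so short that the matrix $M(z)=[T'(z_1),\dots,T'(z_d)]$ is within $1/2$ of the identity in operator norm on $\prod J_j$. Let $\omega_j$ be the density on $J_j$ proportional to one arch of $\sin^2$, and let $\omega$ be the product density. Call $W=\sum_jT(Z_j)$, with $Z\sim\omega$, a \emph{block}. For $v\in\mathbb R^d$ put
$$\xi=-\frac{\operatorname{div}(\omega M^{-1}v)}{\omega}(Z).$$
The density $\omega_j$ vanishes at its endpoints and has Fisher information $4\pi^2/|J_j|^2$. Thus $\E\xi=0$ and $\E\xi^2\le\Lambda|v|^2$. For smooth bounded $\phi$, integration by parts gives $\E\,\partial_v\phi(t+W)=\E\{\phi(t+W)\xi\}$. Averaging this identity over $l$ independent blocks,
$$|\E\,\partial_v\phi(t+W_1+\dots+W_l)|\le\Lambda|v|\,l^{-1/2}\sup|\phi|.$$
Applying this bound twice gives
\begin{equation}
\label{smooth}
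|\E\,\partial_v^2\phi(t+W_1+\dots+W_{2l})|\le\Lambda|v|^2\,l^{-1}\sup|\phi|.
\end{equation}

\emph{Replacement.} Both $\nu$ and $\nu^*$ exceed $\theta\sum_j\omega_j$ for some $\theta=1/\Lambda$. A draw from either can therefore be made by first drawing a label, equal to each of $1,\dots,d$ with probability $\theta$ and to 0 otherwise, and sampling from $\omega_j$ when the label is $j\ge1$. Put $l=\lfloor\theta k/5\rfloor$. By Chernoff's bound, $k-1$ draws contain every nonzero label at least $2l$ times, except with probability $de^{-\theta(k-1)/8}\le N^{-3}$. Given such labels, their sum contains $2l$ independent blocks.

Take a smooth $\phi$ with $|\phi|\le1$, and change the $k$ draws from $\nu$ to $\nu^*$ one at a time. Each change alters $\E\phi(\sum T(X_i))$ by $\int\psi(T)(\nu^*-\nu)$, where $\psi(t)$ is the expectation of $\phi$ at $t$ plus the other $k-1$ terms. By~\eqref{smooth}, $\psi$ is within $N^{-3}$ of a function whose Hessian has norm at most $\Lambda/l$. In the Taylor expansion of that function at 0, the constant and linear terms integrate to zero against $\nu^*-\nu$. The total change is thus at most $k(\Lambda\|\nu-\nu^*\|_1/l+2N^{-3})$. Since $k/l\le\Lambda$, and smooth test functions determine total variation, the lemma follows. \qed

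\paragraph{Proof of Theorem~\ref{lower}:} Divide $[0,1]$ into $D=\lceil mK/\eps^2\rceil$ equal \emph{cells}. Since $K\le R$ and $N/n<n$,
\begin{equation}
\label{sizes}
K\le N^{1/4},\qquad K\le D\le\Lambda N^{-\gamma}\sqrt n.
\end{equation}
In the first three steps the query is fixed, and all bounds are uniform over queries of type $(d,K)$.

\emph{Step 1: setting aside a small set.} Cut the query's intervals at the multiples of $1/K$, giving at most $2K$ intervals of length at most $1/K$. Call such an interval $I$ \emph{long} if $|I|\ge\eps/K$. On a long interval, scale $Q$ so that $\sup_I|Q|=1$. Let $E_I$ be the union of the cells contained in $I$ on which $|Q|\ge(\eps/4)^d$.

The subset of $I$ where $|Q|<(\eps/4)^d$ has at most $m$ components and, by Remez's inequality, measure at most $\eps|I|$. Hence
$$|I\setminus E_I|\le\eps|I|+(2m+2)/D\le5\eps|I|.$$
The union $G$ of the sets $E_I$ therefore has $|G^c|\le7\eps$.

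\emph{Step 2: a change in $g$ that hides a change in $\beta$.} Let $P_0$ be the law of a row when $g=1$ and $\beta=1$, and let $s(x,y)=x\{y-\mu(x)\}$ be its score. Fix a long interval $I$, and let $V_I$ be the space of functions $f(x,y)=A_y(x)/Q(x)$ with $A_0,A_1$ of degree at most $d$. Under $P_0$, the conditional mean of $f$ given $x$ is
$$\bar f(x)=\frac{F(x)}{(1+e^x)Q(x)},\qquad F=A_0+A_1e^x.$$
If $f\ne0$, then $F$ has at most $2d+1$ real zeros by Rolle's theorem. Remove from $E_I$ the cells with a zero of $F$ in their interior. What remains is a set $E'$ with $|E'|\ge|I|/2\ge\eps/(2K)$, and $\bar f$ has constant sign on each of its cells. Summing over the cells $J$ of $E_I$,
$$\sum_J\Bigl|\int_J\bar f\Bigr|\ge\frac14\int_{E'}|F|.$$
On the other hand $|s|\le1$, so Lemma~\ref{cancel} gives
$$\Bigl|\int_{x\in E_I}sf\,dP_0\Bigr|\le|I|\,(4/\eps)^d\sup_{[0,1]}(|A_0|+|A_1|)\le\Lambda R\int_{E'}|F|.$$
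Thus $\int_{x\in E_I}sf\,dP_0$ is a linear functional of the vector $(\int_J\bar f)_J$, of norm at most $\Lambda R$ with respect to the $\ell^1$ norm. By the Hahn--Banach theorem there is a function $u$ on $E_I$, constant on cells, with $|u|\le\Lambda R$ and
\begin{equation}
\label{moments}
\int_{x\in E_I}(s+u)f\,dP_0=0\qquad\text{for all }f\in V_I.
\end{equation}
Do this for every long interval and put $u=0$ off $G$. Taking $f=1$ shows that $\int u=0$. Finally, set $\Delta=\eps^{-1/4}N^{-1/2}$. The hypothesis on $R$ gives
\begin{equation}
\label{rho}
\rho:=\Delta(1+\sup|u|)\le\Lambda N^{-\gamma}n^{-1/2}.
\end{equation}

\emph{Step 3: the query cannot see the change.} Let $g$ be a density with $|g-1|\le\eps$. Let $P$ be the law of a row under $(g,1)$, and $P'$ its law under $(g+\Delta u,1+\Delta)$. Define an intermediate probability law $P^*$ by
$$dP^*/dP_0=g+\Delta(s+u)1_G.$$
We have $dP'/dP_0=(g+\Delta u)\{1+\Delta s+O(\Delta^2)\}$ and $\rho\le\eps$, so
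$$d(P'-P^*)/dP_0=\Delta s1_{G^c}+O(\Delta\eps).$$
The $\chi^2$ divergence between $P'$ and $P^*$ is therefore at most $C\Delta^2\eps=C\sqrt\eps/N$. Whole tables drawn from these two laws are $o(1)$ apart in total variation.

To compare $P^*$ with $P$, give the analyst all rows with $x\notin G$. For each of the at most $4K$ groups $E_I\times\{y\}$, also give the number of rows in the group and their sums of $x^j/Q(x)$, $0\le j\le d$. Almost surely this determines the answer to the query.

The laws $P$ and $P^*$ agree off $G$, and by~\eqref{moments} they give each group the same probability. So the revealed rows and the counts have the same joint law under both. Each count has mean at least $N\eps/(CK)$. By~\eqref{sizes} and Chebyshev's inequality, all the counts exceed $\sqrt N$ with probability $1-o(1)$.

Given the revealed rows and the counts, the groups are independent samples from their conditional laws. Within a group, after rescaling $I$ to $[0,1]$, the two conditional densities are at least $1/C$ and are within $C\rho$ in $L^1$. By~\eqref{moments} they give the same expectation to each $A/Q$. The rescaled cells have length at least $K/D\ge1/\Lambda$, so Lemma~\ref{sums} applies. Adding over groups and using~\eqref{sizes} and~\eqref{rho}, the total variation distance is at most
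$$4K(\Lambda\rho+1/N)+o(1)\le\Lambda N^{-2\gamma}+o(1)=o(1).$$
Hence the laws of the query's answer under $(g,1)$ and $(g+\Delta u,1+\Delta)$ are $o(1)$ apart.

\emph{Step 4: letting the query depend on the subsample.} Let $g$ be a random histogram whose $D$ cell probabilities are Dirichlet with all parameters equal to $a=n/D$; note that $a\to\infty$. Each height has mean 1 and variance at most $1/a$, so by~\eqref{sizes}
\begin{equation}
\label{prior}
\Pr(\sup|g-1|>\eps)\le D^2/(n\eps^2)\to0.
\end{equation}
Compare $\beta=1$ with $\beta=1+\Delta$ under this prior. For each $g$, the two laws of the subsample are within $C\sqrt n\Delta=o(1)$. At a cost of $o(1)$, we may therefore generate the subsample with $\beta=1$ in both cases.

Condition on the subsample and on any randomisation. This fixes the query, and hence $u$. The posterior $\Pi$ of the cell probabilities $(q_j)$ is Dirichlet with parameters $a_j\ge a$ adding to $2n$. Replacing $g$ by $g+\Delta u$ translates $(q_j)$ by a vector $v$ with $\sum v_j=0$ and $|v_j|\le\rho/D$. The Fisher information of $\Pi$ for translation along $v$ is
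$$\E_\Pi\Bigl(\sum_j\frac{v_j(a_j-1)}{q_j}\Bigr)^2=(2n-1)(2n-2)\sum_j\frac{v_j^2}{a_j-2}\le8n\rho^2.$$
The Dirichlet density, extended by zero to the hyperplane $\sum q_j=1$, is continuously differentiable. Its $L^1$ distance from its translate is thus at most $\sqrt{8n}\,\rho$, which is $o(1)$ by~\eqref{rho}.

Together with Step 3, this shows that the conditional laws of the answer under the two values of $\beta$ are within $o(1)+C\,\Pi(\sup|g-1|>\eps)$. By~\eqref{prior}, the expectation of this bound tends to zero. So the two laws of everything the analyst sees are $o(1)$ apart. For at least one of the two values of $\beta$, it follows that $|\hat\beta-\beta|\ge\Delta/2$ with probability at least $1/2-o(1)$. By~\eqref{prior} again, the same is true for some fixed $g$ in model~\eqref{model}. Since $\Delta=N^{-1/2+\kappa/(4m)}$ and $m=o(\log N)$, the theorem holds with $c=\kappa/5$. \qed

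\subsection{An estimator that attains the bound}

The construction works for any fixed number of covariates. Suppose $X\in\mathbb R^p$ is bounded, $\E XX^T$ is nonsingular, and $\Pr(Y=1\mid X)=\mu(X^T\beta)$ with $\beta$ in a known compact convex set. Let $\tilde\beta$ maximise the likelihood of the first $n/2$ rows over that set, so that $\tilde\beta-\beta=O_p(n^{-1/2})$. Write $\mathbb P_{\rm sub}$ for the average over the other $n/2$ rows of the subsample, and $\mathbb P_{\rm db}$ for the average over rows $i>n$.

\begin{theorem}
\label{upper}
Let the functions $r$ and $w$ be chosen from the first $n/2$ rows, subject to nonrandom bounds
$$\sup_x|r(x)-\mu(x^T\tilde\beta)|=o(\sqrt{n/N}),\qquad\sup_x|w(x)-x|=o(1)$$
on the range of $X$. Define $\tilde{\cal I}=\mathbb P_{\rm sub}\,w(X)X^T\mu'(X^T\tilde\beta)$ and
$$U=\mathbb P_{\rm db}\,w(X)\{Y-r(X)\}+\mathbb P_{\rm sub}\,w(X)\{r(X)-\mu(X^T\tilde\beta)\}.$$
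Then $\hat\beta=\tilde\beta+\tilde{\cal I}^{-1}U$ differs from the full-data maximum likelihood estimator by $o_p(N^{-1/2})$. In model~\eqref{model} this holds uniformly.
\end{theorem}

\paragraph{Proof:} Condition on the first $n/2$ rows. The two averages of $w(X)\{r(X)-\mu(X^T\tilde\beta)\}$ have the same mean, and standard deviations $o(N^{-1/2})$. So
$$U=\mathbb P_{\rm db}\,w(X)\{Y-\mu(X^T\tilde\beta)\}+o_p(N^{-1/2}).$$
Expand $\mu$ about $X^T\tilde\beta$, and note that $\mathbb P_{\rm db}\,w(X)X^T\mu'(X^T\tilde\beta)=\tilde{\cal I}+O_p(n^{-1/2})$. Since $1/n=o(N^{-1/2})$,
$$U=\mathbb P_{\rm db}\,w(X)\{Y-\mu(X^T\beta)\}+\tilde{\cal I}(\beta-\tilde\beta)+o_p(N^{-1/2}).$$
Replacing $w(X)$ by $X$ changes the first term by a quantity with mean zero and variance $o(1/N)$. Also, $\tilde{\cal I}$ converges to the per-observation information ${\cal I}$. Thus
$$\hat\beta-\beta={\cal I}^{-1}\mathbb P_{\rm db}\,X\{Y-\mu(X^T\beta)\}+o_p(N^{-1/2}).$$
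As $n=o(N)$, the maximum likelihood estimator has the same expansion. The error terms depend on the model only through bounds on $|X|$, $|\beta|$ and $(\E XX^T)^{-1}$, which gives the uniformity. \qed

\begin{corollary}
\label{match}
In model~\eqref{model}, if $R\ge N^\gamma\sqrt{N/n}$ for some fixed $\gamma>0$, a one-column query of type $(d,K)$ gives a uniformly efficient estimator.
\end{corollary}

\paragraph{Proof:} The classical Pad\'e polynomial
$$H(t)=\sum_{j=0}^d\frac{(2d-j)!\,d!}{(2d)!\,(d-j)!}\,\frac{t^j}{j!}$$
has $j$th coefficient between 0 and $2^{-j}/j!$, and satisfies
\begin{equation}
\label{pade}
H(-t)e^t-H(t)=\frac{(-1)^dt^{2d+1}}{(2d)!}\int_0^1v^d(1-v)^de^{tv}\,dv.
\end{equation}
Use $K$ equal intervals. On the interval with midpoint $x_0$, put $t=\tilde\beta(x-x_0)$, $b=e^{\tilde\beta x_0}$, and
$$Q(x)=H(-t)+bH(t),\qquad r(x)=bH(t)/Q(x).$$
Since $|t|\le1/K$, we have $H(\pm t)\ge1/3$, and~\eqref{pade} gives $|r(x)-\mu(\tilde\beta x)|\le C^{2d+1}/R$. This is $R^{-1+o(1)}=o(\sqrt{n/N})$, because $(d+1)K\to\infty$.

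For those $N$ with $K>d$, along which $K\to\infty$, take $w(x)=x_0Q(x)/Q(x_0)$. The column $w(x)\{y-r(x)\}$ is then a polynomial of degree at most $d$ on each interval, so it can be computed from the grouped power sums of Section~\ref{examples}. For the other $N$, along which $d\to\infty$, take $w(x)=x$ and construct $r$ with $d-1$ in place of $d$. The error is still $R^{-1+o(1)}$. In both cases the column has type $(d,K)$ and Theorem~\ref{upper} applies. \qed

\subsection{The length of the query}

\begin{corollary}
\label{length}
Consider model~\eqref{model}, with flat and nested queries as in Section~\ref{implementation}. Fix $\delta\in(0,1)$ and let $L^*=\log(N/n)/(8\log\log N)$.
\begin{enumerate}
\item[(a)] No flat query with at most $(1-\delta)L^*$ mentions of $x$ gives a uniformly $\sqrt N$-consistent estimator. There is one with at most $(1+\delta)L^*$ mentions that gives a uniformly efficient estimator.
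\item[(b)] For an absolute constant $c_0>0$, no nested query with at most $c_0\log\log N$ operations gives a uniformly $\sqrt N$-consistent estimator. There is one with $O((\log\log N)^2)$ operations that gives a uniformly efficient estimator.
\end{enumerate}
\end{corollary}

\paragraph{Proof:} (a) For fixed $y$, an expression mentioning $x$ at most $k$ times is, by induction, a ratio of polynomials of degree at most $k$. Multiplying the denominators over all columns and both values of $y$, a flat query with $L$ mentions has type $(2L,1)$. If $L=\lfloor(1-\delta)L^*\rfloor$, then $\log R=(1-\delta+o(1))\log\sqrt{N/n}$, and Theorem~\ref{lower} applies.

For the converse, take $d\sim(2+\delta)L^*$ divisible by 4. Factor $H=H_1H_2$, where each factor is a product of $d/4$ real quadratics with constant term 1. Put $t=\tilde\beta x$ and $z=(2y-1)t$, and let $B(t)$ be the Taylor polynomial of $2\cosh(t/2)$ of degree $\lfloor\sqrt d\rfloor$. Use the column
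$$h(x,y)=\frac{(2y-1)x}{B(t)}\,\frac{H_1(-z)}{H_2(z)}.$$
A ratio of quadratics can be written as a continued fraction mentioning its variable at most twice. So $h$ needs $d/2+O(\sqrt d)\le(1+\delta)L^*$ mentions of $x$. Checking $y=0$ and $y=1$ shows that $h=w(x)\{y-r(x)\}$, with
$$r=\frac{H(t)}{H(t)+H(-t)},\qquad w=\frac{x\{H(t)+H(-t)\}}{B(t)H_2(t)H_2(-t)}.$$
By~\eqref{pade}, $|r-\mu(t)|\le C^d/(2d)!=o(\sqrt{n/N})$.

It remains to show that $w(x)\to x$ uniformly. On the complex plane, $H(\zeta)\to e^{\zeta/2}$ locally uniformly and $|H(\zeta)|\le e^{|\zeta|/2}$. The smallest modulus of the zeros $\zeta_j$ of $H$ therefore tends to infinity, and by Jensen's formula at most $C\tau$ of them have modulus below $\tau$. Hence $\sum|\zeta_j|^{-2}\to0$. Now $H_2(t)H_2(-t)$ is a product of factors $1-t^2/\zeta_j^2$, so it tends to 1 uniformly on $[0,2]$, as does $\{H(t)+H(-t)\}/B(t)$. Theorem~\ref{upper} applies.

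(b) Suppose there are $L$ operations. Fix $y$ and the outcomes of all the comparisons, which can be done in at most $2^{L+1}$ ways. Every intermediate result is then a rational function of degree at most $2^L$. The differences being compared, when not identically zero, have at most $C^L$ zeros and poles over all these choices. Between consecutive such points the actual outcomes are constant for each $y$, by induction along the sequence of operations. Multiplying denominators shows that the query has type $(d,K)$ with $d,K\le C^L$. So $\log R\le C^L$, which is $o(\log N)$ when $L\le c_0\log\log N$ with $c_0$ small, and Theorem~\ref{lower} applies.

For the converse, \citet{ahrendt} shows that the exponential of a bounded argument can be evaluated with relative error $O(2^{-k})$ in $O(\log^2k)$ exact arithmetic operations. Use this with $k=\lceil\log_2N\rceil$ to compute $r$, and apply Theorem~\ref{upper} with $w(x)=x$. \qed

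\end{document}
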